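# The root density process and the efficiency of minimum Hellinger distance estimates

Claude

*Autonomous unpublished manuscript*

The square root of a density estimate with nonnegative kernel, centered at its mean, is shown to be sub-Gaussian in every direction of $L_2$. The constant is the same for all distributions, dimensions, bandwidths and sample sizes. For universally consistent estimates, a uniform central limit theorem holds over an $L_2$-bounded class of functions, supported where the true density is positive, if and only if the class is pregaussian.

It follows that, in smooth parametric models, the minimum Hellinger distance estimator is efficient exactly when a deterministic bias vanishes. For smooth positive densities and bounded symmetric kernels of compact support, we find the tail condition that is necessary and sufficient for efficiency in all smooth models with a given score envelope. No density estimate chosen independently of the model gives efficiency in all regular models.

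Matching the root estimate to its expectation under the model does give efficiency in every identifiable, locally Lipschitz, quadratic mean differentiable model with nonsingular information. This holds in any dimension and with any consistent bandwidth. The same estimator has minimax bias on Hellinger neighborhoods that shrink at any rate.

*Key words and phrases.* Minimum Hellinger distance, pregaussian class, Gaussian width, asymptotic efficiency, robust estimates.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common distribution $G$, and let $\{f_\theta\}$ be a family of densities. Beran (1977) proposed to compute a kernel density estimate $\hat g_n$ and to estimate $\theta$ by the point $\hat\theta_n$ that minimizes the $L_2$ distance $\|\hat g_n^{1/2}-f_\theta^{1/2}\|$. In effect, $\hat g_n^{1/2}$ is treated as a signal in white noise of constant level, and the model is fitted by least squares. If this picture is correct, efficiency and robustness both follow from Hilbert space geometry. Our problem is to determine how far it is correct.

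Beran's Theorem 4 justifies it on the line, when the derivative of the minimum distance functional has compact support and the true density is smooth and positive there. This excludes the normal family, which is his numerical example. He conjectured that much weaker assumptions would be enough. He also pointed out that his robustness argument needed a uniformity over Hellinger neighborhoods that he had not proved.

Later work has supplied other sufficient conditions. Tamura and Boos (1986) treated multivariate location and covariance under smoothness and tail restrictions, and found a bias term that need not be negligible. Simpson (1987) treated count data under a summability condition. Cheng and Vidyashankar (2006) and Hooker (2016) give extensions under conditions of the same general kind. Basu and Lindsay (1994) smoothed the model as well as the data; at a fixed bandwidth this is fully efficient only for special kernels. Other robust procedures dispense with the density estimate and use the scores or likelihood ratios of the model (Beran (1981); Baraud, Birgé and Sart (2017)).

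We show that the white noise picture is right for the random part of $\hat g_n^{1/2}$, with no smoothness or tail condition, and can be wrong for its mean. Put
$$
m_n(G)=E_G\,\hat g_n^{1/2},\qquad Z_n=n^{1/2}\{\hat g_n^{1/2}-m_n(G)\}.\tag{1.1}
$$
We call $Z_n$ the *root density process*. Its suprema are dominated by those of white noise, for every $G$ and $n$. Under consistency alone, it converges over exactly those classes on which its Gaussian limit exists as a tight process. No envelope, bracketing or uniform entropy condition enters.

The empirical process has neither property. Smoothed empirical processes are known to converge over some pregaussian classes that are not Donsker, under conditions on the density, class and bandwidth (Giné and Nickl (2008)). Mendelson and Zinn (2006) reach general pregaussian classes by a modification that depends on the class and on its $L_2(G)$ geometry. Here one familiar statistic serves all classes and all densities. The price is that it must be centered at its own mean. The connection between root densities and white noise is familiar from Nussbaum (1996), who assumes smooth densities bounded away from zero.

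For $\hat\theta_n$, the consequence is that Beran's conjecture holds for the covariance and fails for the centering. For example, his estimator of the Cauchy scale is not root-$n$ consistent for any bandwidth that his theorem allows. The remedy is to minimize $\|\hat g_n^{1/2}-m_n(f_\theta)\|$ instead. Matching a statistic to its expectation is the idea of indirect inference (Gouriéroux, Monfort and Renault (1993)). The properties of $Z_n$ show that, for this statistic, it succeeds under purely geometric conditions on the model.

Section 2 develops the theory of $Z_n$. Section 3 determines when $\hat\theta_n$ is efficient. Section 4 treats the centered estimator in regular and singular models, and Section 5 its robustness. Section 6 concerns goodness-of-fit, and Section 7 works out three examples.

## 2. The root density process

The sample space is a Polish space with a $\sigma$-finite Borel measure $\mu$. Unmarked integrals are with respect to $\mu$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $B(u,r)$ for a closed ball. The Hellinger distance $h(G,G')$ is the $L_2$ distance between root densities with respect to any common dominating measure. Densities are identified with their distributions. The letter $C$ denotes constants, which are absolute in Theorem 1 and Corollary 1.

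We consider all estimates of the form
$$
\hat g_n(y)=n^{-1}\sum_{i=1}^n k_n(X_i,y),\tag{2.1}
$$
where $k_n$ is jointly measurable and each $k_n(x,\cdot)$ is a probability density. Write
$$
\hat s_n=\hat g_n^{1/2},\qquad k_i=k_n(X_i,\cdot),\qquad \hat s_{n,i}=(\hat g_n-k_i/n)^{1/2}.
$$
Ratios $0/0$ are read as $0$.

Call the estimate *consistent* if $E_f\int|\hat g_n-f|\to0$ for every density $f$. The kernel estimate on $R^d$ has $k_n(x,y)=c_n^{-d}w((y-x)/c_n)$, where $w$ is any density. It is consistent if and only if $c_n\to0$ and $nc_n^d\to\infty$ (Devroye (1983)).

Let $W$ be white noise, the centered Gaussian process on $L_2$ with covariance $\langle\sigma,\sigma'\rangle$. For bounded $S\subset L_2$ put
$$
\gamma(S)=E\sup_{\sigma\in S}W(\sigma),\qquad \|S\|=\sup_{\sigma\in S}\|\sigma\|,
$$
using a separable version of $W$. We call $\gamma(S)$ the *width* of $S$. The set $S$ is *pregaussian* if it is totally bounded and $W$ has a uniformly continuous version on it. Equivalently, $S$ is totally bounded and the width of $(S-S)\cap B(0,\eta)$ tends to $0$ with $\eta$.

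Four known facts will be used. In the first two, $F$ is a bounded measurable function of the sample.

**(A)** If $F_i$ does not depend on $X_i$, then $\operatorname{Var}F\le\sum_iE(F-F_i)^2$ (the Efron–Stein inequality).

**(B)** Suppose that $F(x)-F(x')\le\sum_i a_i(x)1\{x_i\ne x_i'\}$ for all $x,x'$, where the $a_i\ge0$ are measurable and $\sum_i a_i^2(x)\le v$. Then $Ee^{\lambda(F-EF)}\le e^{\lambda^2v/2}$ for all real $\lambda$ (Boucheron, Lugosi and Massart (2013), Theorem 8.6).

**(C)** Suppose that a separable process on $S$ satisfies $E\exp\lambda(Y_\sigma-Y_{\sigma'})\le\exp(\lambda^2\|\sigma-\sigma'\|^2)$ for all $\lambda$. Then for $x\ge1$, with probability at least $1-e^{-x}$, $\sup|Y_\sigma-Y_{\sigma'}|\le C\{\gamma(S)+x^{1/2}\operatorname{diam}S\}$. This is generic chaining combined with the majorizing measure theorem (Talagrand (2014), Chapter 2).

**(D)** An $L$-Lipschitz image of $S$ in $L_2$ has width at most $L\gamma(S)$ (the Sudakov–Fernique inequality).

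**THEOREM 1.** *For every estimate* (2.1), *every $n$ and all distributions $G,G'$, the following hold.*

(i) *For $\sigma\in L_2$, $\operatorname{Var}_G\langle\sigma,Z_n\rangle\le\|\sigma\|^2$ and $E_G\exp\langle\sigma,Z_n\rangle\le\exp\|\sigma\|^2$.*

(ii) *For bounded $S\subset L_2$ and $x\ge1$, with probability at least $1-e^{-x}$,*
$$
\sup_{\sigma\in S}|\langle\sigma,Z_n\rangle|\le C\{\gamma(S)+x^{1/2}\|S\|\}.
$$

(iii) $\|m_n(G)-m_n(G')\|\le3h(G,G')$.

PROOF. (i) Let $F=n^{1/2}\langle\sigma,\hat s_n\rangle$ and $a_i=n^{-1/2}\int|\sigma|k_i/\hat s_n$. Since $k_i$ is a probability density, Jensen's inequality gives
$$
\sum_i a_i^2\le n^{-1}\sum_i\int\sigma^2k_i/\hat g_n\le\|\sigma\|^2\tag{2.2}
$$
for every sample.

For $0\le b\le z$ we have $z^{1/2}-(z-b)^{1/2}\le b/z^{1/2}$. Deleting the $i$th summand of $\hat g_n$ therefore changes $F$ by at most $a_i$, and (A) gives the variance bound.

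The same inequality shows that replacing the observations with indices in a set $I$ lowers $\hat s_n$ by at most $\sum_{i\in I}k_i/(n\hat s_n)$. Thus, if $\sigma\ge0$, (B) applies with $v=\|\sigma\|^2$. For general $\sigma=\sigma_+-\sigma_-$, the Cauchy–Schwarz inequality then gives
$$
E\exp\langle\sigma,Z_n\rangle\le\big(e^{2\|\sigma_+\|^2}e^{2\|\sigma_-\|^2}\big)^{1/2}=e^{\|\sigma\|^2}.
$$

(ii) Apply (C), and use (i) to bound the process at one point of $S$.

(iii) Join the root densities of $G$ and $G'$ by the great circle arc $u_t$, $0\le t\le\varphi$, run at unit speed. Its length is $\varphi=2\arcsin(h(G,G')/2)\le\frac32h(G,G')$. Let $G_t$ have density $u_t^2$, and let $U_t=\prod_iu_t(x_i)$. Because $\dot u_t\perp u_t$, the derivative $\dot U_t$ is orthogonal to $U_t$ and has norm $n^{1/2}$. For the bounded statistic $H=\langle\sigma,\hat s_n\rangle$, the derivative of $E_{G_t}H$ is therefore the inner product of $2(H-E_{G_t}H)U_t$ with $\dot U_t$. By Cauchy–Schwarz,
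$$
|\langle\sigma,m_n(G')-m_n(G)\rangle|\le2\varphi\,\sup_t\{\operatorname{Var}_{G_t}\langle\sigma,Z_n\rangle\}^{1/2}.\tag{2.3}
$$
Now use (i) and take the supremum over unit vectors $\sigma$. ∎

A union bound in (ii) shows that, if $S$ is a union of $N$ sets of width at most $\varepsilon$, then
$$
E\sup_{\sigma\in S}|\langle\sigma,Z_n\rangle|\le C\{\varepsilon+\|S\|(\log2N)^{1/2}\}.\tag{2.4}
$$
The same bound holds for $W$. Theorem 1 also lets us run the usual peeling argument for Gaussian least squares.

**COROLLARY 1.** *Suppose that $v_0\in V\subset L_2$, $D\ge1$, and $\gamma(V\cap B(v_0,r))\le rD^{1/2}$ for all $r\ge(D/n)^{1/2}$. Then for every $G$ and $x\ge1$, with probability at least $1-e^{-x}$, each $v\in V$ with $\|\hat s_n-v\|^2\le\|\hat s_n-v_0\|^2+1/n$ satisfies*
$$
\|v-v_0\|\le4\|m_n(G)-v_0\|+C\{(D+x)/n\}^{1/2}.
$$

PROOF. Put $R=\|v-v_0\|$ and $b=\|m_n(G)-v_0\|$. Expanding the squares gives
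$$
R^2\le2Rb+2n^{-1/2}\langle v-v_0,Z_n\rangle+1/n.
$$
Let $r_j=2^j(D/n)^{1/2}$. For each $j\ge1$, apply Theorem 1(ii) to $(V-v_0)\cap B(0,r_j)$, with $x+j$ in place of $x$. All these bounds hold together with probability at least $1-e^{-x}$.

If $R\le r_0$ there is nothing to prove. If $r_{j-1}<R\le r_j$, we obtain $R\le2b+C\{(D+x+j)/n\}^{1/2}$. Since $R\ge2^{j-1}n^{-1/2}$, we have $C(j/n)^{1/2}\le R/2+C'n^{-1/2}$, and the result follows. ∎

We turn to the limit theorem. For a density $g$, let $H_g$ be the subspace of $L_2$ of functions that vanish almost everywhere on $\{g=0\}$. For $\sigma\in H_g$ put
$$
\psi_\sigma=\tfrac12\{\sigma g^{-1/2}-\langle\sigma,g^{1/2}\rangle\},\qquad
W_g(\sigma)=\tfrac12\{W(\sigma)-\langle\sigma,g^{1/2}\rangle W(g^{1/2})\}.
$$

**THEOREM 2.** *Suppose that $\hat g_n$ is consistent. Let $g$ be any density, and let $G_n$ be any distributions with $h(G_n,g)\to0$.*

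(i) *Under $g$, for each $\sigma\in H_g$, $\langle\sigma,Z_n\rangle-n^{-1/2}\sum_i\psi_\sigma(X_i)\to0$ in mean square.*

(ii) *Under $G_n$, the finite dimensional distributions and the covariances of $\{\langle\sigma,Z_n\rangle:\sigma\in H_g\}$ converge to those of $W_g$.*

(iii) *Let $S\subset H_g$ be bounded. Under $G_n$, the process converges weakly in $\ell^\infty(S)$ to a tight limit if and only if $S$ is pregaussian. The limit is then $W_g$.*

PROOF. We first show that, under $G_n$ and for each bounded measurable $a$,
$$
E\|\hat s_n-g^{1/2}\|^2\to0,\qquad E\int\max_i k_i/n\to0,\qquad
E\int k_1(y)\{a(y)-a(X_1)\}^2\mu(dy)\to0.\tag{2.5}
$$
Couple each observation from $G_n$ with one from $g$ so that they differ with probability $o(1)$. This changes $E\int|\hat g_n-g|$ and the third quantity in (2.5) by $o(1)$. Hence $E\int|\hat g_n-g|\to0$ under $G_n$, which implies the first limit.

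For the second limit, introduce independent random signs $\epsilon_i$. We have $\max_ik_i\le E_\epsilon|\sum_i\epsilon_ik_i|$, and symmetrization gives
$$
E\int\Big|n^{-1}\sum_i\epsilon_ik_i\Big|\le2E\int|\hat g_n-E\hat g_n|+n^{-1/2}\to0.
$$

For the third limit we may take $G_n=g$. Put $K_nf=\int k_n(x,\cdot)f(x)\mu(dx)$. By consistency and linearity, $K_nf\to f$ in $L_1$ for every $f\in L_1$. The quantity in question equals $\int a^2K_ng-2\int aK_n(ag)+\int a^2g$, which therefore tends to $0$.

Now let $\sigma=ag^{1/2}$ with $a$ bounded, and set
$$
F=n^{1/2}\langle\sigma,\hat s_n\rangle-\tfrac12n^{-1/2}\sum_ia(X_i).
$$
Let $F_i$ be the same expression with the terms in $X_i$ deleted. Then $n^{1/2}(F-F_i)=\int k_iR_i$, where
$$
R_i=\frac{ag^{1/2}}{\hat s_n+\hat s_{n,i}}-\frac{a(X_i)}2
=\frac{a-a(X_i)}2+a\,\frac{2(g^{1/2}-\hat s_n)+(\hat s_n-\hat s_{n,i})}{2(\hat s_n+\hat s_{n,i})}.
$$
Since $(\hat s_n-\hat s_{n,i})^2\le k_i/n$,
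$$
R_i^2\le C_a\Big[\{a-a(X_i)\}^2+\frac{(g^{1/2}-\hat s_n)^2+\max_jk_j/n}{\hat g_n}\Big].
$$
By (A) and Jensen's inequality, $\operatorname{Var}F\le E\,n^{-1}\sum_i\int k_iR_i^2$. Averaging over $i$ cancels the denominator $\hat g_n$. So (2.5) gives $\operatorname{Var}F\to0$ under $G_n$.

This proves (i) for such $\sigma$. With Lindeberg's theorem for the bounded variables $a(X_i)$, it also proves (ii) for them. The functions $ag^{1/2}$ are dense in $H_g$. Both assertions extend to $H_g$, because $\langle\sigma,Z_n\rangle$, $\psi_\sigma$ and $W_g(\sigma)$ are linear in $\sigma$ with variances at most $\|\sigma\|^2$.

If $S$ is pregaussian, apply Theorem 1(ii) to $(S-S)\cap B(0,\eta)$. This gives equicontinuity in probability, uniformly in $n$ and $G$, and weak convergence follows from (ii).

Conversely, a tight limit must be a version of $W_g$. The index set of a tight Gaussian process is totally bounded, and its paths are uniformly continuous, for the covariance semimetric (van der Vaart and Wellner (1996), Example 1.5.10). Let $\xi$ be an independent standard normal variable. Then $2W_g(\sigma)+\langle\sigma,g^{1/2}\rangle\xi$ is a version of $W$. Since $\langle\sigma,g^{1/2}\rangle$ is bounded on $S$, it follows that $S$ is pregaussian. ∎

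The bias $m_n(g)-g^{1/2}$ may vanish very slowly. The next lemma shows that its derivative with respect to $g^{1/2}$ nevertheless tends to zero. No relation between $r_n$ and $n$ is required.

**LEMMA 1.** *Suppose that $\hat g_n$ is consistent, that $r_n\to0$ through positive values, and that the densities $f_n$ satisfy $(f_n^{1/2}-g^{1/2})/r_n\to u\in H_g$ in $L_2$. Then $\{m_n(f_n)-m_n(g)\}/r_n\to u$ in $L_2$. The same holds along subsequences.*

PROOF. Necessarily $u\perp g^{1/2}$. Such a $u$ can be approximated by functions $\frac12ag^{1/2}$ with $a$ bounded and $\int ag=0$. By Theorem 1(iii), it suffices to treat $u=\frac12ag^{1/2}$ and $f_n=g_{r_n}$, where $g_t=(1+ta)g$.

The score $a_t=a/(1+ta)$ has mean zero under $g_t$, and $\hat s_{n,i}$ does not involve $X_i$. Hence
$$
\frac d{dt}m_n(g_t)=E_{g_t}A_n,\qquad A_n=\sum_ia_t(X_i)(\hat s_n-\hat s_{n,i}).
$$
Put $p_i=\hat s_n/(\hat s_n+\hat s_{n,i})$. Where $\hat g_n>0$, we have $p_i\le1$ and $(p_i-\frac12)^2\le k_i/(4n\hat g_n)$. Moreover,
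$$
A_n-\tfrac12a\hat s_n=\hat s_n\sum_i\frac{k_i}{n\hat g_n}\big[\{a_t(X_i)-a\}p_i+a(p_i-\tfrac12)\big].
$$
Jensen's inequality, with weights $k_i/(n\hat g_n)$, gives
$$
\|A_n-\tfrac12a\hat s_n\|^2\le\frac2n\sum_i\int k_i\{a_t(X_i)-a\}^2+\|a\|_\infty^2\int\max_ik_i/n.
$$
Apply (2.5) with $G_n=g_{t_n}$, for an arbitrary sequence $t_n\in[0,r_n]$. It shows that $E_{g_t}A_n\to\frac12ag^{1/2}$ in $L_2$, uniformly in $t\in[0,r_n]$. Integration over $t$ completes the proof. ∎

## 3. Asymptotic distributions

Let $s_\theta=f_\theta^{1/2}$ for $\theta\in\Theta\subset R^p$. For $y\in L_2$, let $T(y)$ be a maximizer of $\langle s_\theta,y\rangle$. The minimum Hellinger distance estimator is $\hat\theta_n=T(\hat s_n)$, chosen measurably. We call the family *smooth at* the density $g$ if:

(S1) $\theta_0=T(g^{1/2})$ is an interior point, and every maximizing sequence for $\langle s_\theta,g^{1/2}\rangle$ converges to it;

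(S2) $\theta\mapsto s_\theta\in L_2$ is twice continuously differentiable near $\theta_0$, and $A=-\langle\ddot s_{\theta_0},g^{1/2}\rangle$ is nonsingular;

(S3) the components of $\dot s_{\theta_0}$ lie in $H_g$.

The first two are essentially Beran's conditions for differentiability of $T$. Put $\rho=A^{-1}\dot s_{\theta_0}$ and $\Sigma=\frac14\int\rho\rho^T$. If $g=f_{\theta_0}$, then (S3) follows from $s_\theta\ge0$, and $\Sigma$ is the inverse Fisher information. In that case we call $\hat\theta_n$ *efficient* if $n^{1/2}(\hat\theta_n-\theta_0)\Rightarrow N(0,\Sigma)$.

**THEOREM 3.** *Suppose that $\hat g_n$ is consistent and that the family is smooth at $g$.*

(i) *Under any $G_n$ with $h(G_n,g)\to0$,*
$$
n^{1/2}\{\hat\theta_n-T(m_n(G_n))\}\Rightarrow N(0,\Sigma).
$$

(ii) *Put*
$$
\beta_n=n^{1/2}\langle\rho,m_n(g)-g^{1/2}\rangle.\tag{3.1}
$$
*Under $g$, the sequence $n^{1/2}(\hat\theta_n-\theta_0)$ is tight if and only if $\beta_n$ is bounded. It converges to $N(0,\Sigma)$ if and only if $\beta_n\to0$.*

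PROOF. By (S1) and (S2), $T(y)$ exists for $y$ near $g^{1/2}$, solves $\langle\dot s_\theta,y\rangle=0$, and tends to $\theta_0$ as $y\to g^{1/2}$. By (2.5), $\hat s_n\to g^{1/2}$ in probability and $m_n(G_n)\to g^{1/2}$. With $\tau_n=T(m_n(G_n))$, subtracting the two stationarity equations gives
$$
0=\langle\dot s_{\hat\theta_n}-\dot s_{\tau_n},\hat s_n\rangle+n^{-1/2}\langle\dot s_{\tau_n},Z_n\rangle.
$$
The first term is $\{-A+o_p(1)\}(\hat\theta_n-\tau_n)$. In the second, $\tau_n$ is not random, so Theorem 1(i) allows us to replace $\dot s_{\tau_n}$ by $\dot s_{\theta_0}$. Since $\rho\perp g^{1/2}$, Theorem 2(ii) proves (i).

Expanding the stationarity equation about $\theta_0$ instead, as in Beran's Theorem 2, gives
$$
n^{1/2}(\hat\theta_n-\theta_0)=\{I+o_p(1)\}\{\langle\rho,Z_n\rangle+\beta_n\}.\tag{3.2}
$$
Since $\langle\rho,Z_n\rangle\Rightarrow N(0,\Sigma)$, assertion (ii) follows by passing to subsequences. ∎

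In a particular family, $\beta_n$ may vanish by cancellation, as it does for a center of symmetry. To obtain a condition on the density itself, we consider all families whose scores have a given envelope $\ell$.

**THEOREM 4.** *Suppose*

(i) *$\hat g_n$ is a consistent kernel estimate on $R^d$, and $w$ is bounded, symmetric about $0$ and compactly supported;*

(ii) *$\ell\ge1$ is measurable, and $\ell(x+y)\le C\ell(x)$ for $|y|\le1$;*

(iii) *$g>0$ almost everywhere, $\int\ell^4g<\infty$, and $g$ has weak second derivatives with $\int\ell\,|\partial_i\partial_jg|<\infty$.*

*Put $\Lambda(t)=\int\ell\min(g,t)$. Consider the families that pass through $g$, are smooth at $g$, and have score at $g$ bounded by a multiple of $\ell$. Then $\hat\theta_n$ is efficient at $g$ in all of them if and only if*
$$
nc_n^4\to0\qquad\text{and}\qquad n^{1/2}\Lambda\big(1/(nc_n^d)\big)\to0.\tag{3.3}
$$
*Bandwidths satisfying* (3.3) *exist if and only if $d=1$ and $\Lambda(t)=o(t^{2/3})$ as $t\to0$.*

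PROOF. Write $c=c_n$, $t=1/(nc^d)$ and $m=m_n(g)$. Let $(\kappa_{ij})$ be the covariance matrix of $w$, and put $Lg=\frac12\sum\kappa_{ij}\partial_i\partial_jg$. The main step is the expansion
$$
g^{1/2}(m-g^{1/2})=\tfrac12c^2Lg-q_n+o(c^2)\quad\text{in }L_1(\ell\,dx),\tag{3.4}
$$
where $C^{-1}\min(g,t)\le q_n\le C\min(g,t)$.

Let $g_c=E\hat g_n$, and let $g_c^*$ be the corresponding smoothing of $g$ by the kernel $w^2/\|w\|^2$. By (ii), translation is continuous in $L_1(\ell\,dx)$. Taylor's formula and the symmetry of $w$ therefore show that $(g_c-g)/c^2\to Lg$ in that space. Similarly, $(g_c^*-g)/c^2$ converges there.

The ratio $g^{1/2}/(g^{1/2}+g_c^{1/2})$ is bounded by $1$ and tends to $\frac12$ in measure on bounded sets. Hence
$$
g^{1/2}(g_c^{1/2}-g^{1/2})=\tfrac12c^2Lg+o(c^2)\quad\text{in }L_1(\ell\,dx).
$$

Let $E_n$ be the set where both $|g_c-g|$ and $|g_c^*-g|$ are at most $g/2$. Its indicator tends to $1$ in measure on bounded sets. Off $E_n$ we have $g+g_c\le5(|g_c-g|+|g_c^*-g|)$. Consequently
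$$
\int_{E_n^c}\ell\,(g+g_c)=o(c^2).\tag{3.5}
$$

Fix $y\in E_n$, and let $Y=\hat g_n(y)$. Its mean is $g_c$ and its variance is $v=t\|w\|^2g_c^*-g_c^2/n$. Since $c^dg_c\to0$ uniformly, $v$ lies between two positive multiples of $tg$ for large $n$. The third central moment of $Y$ is at most $\|w\|_\infty tv$. Put
$$
e=E(Y^{1/2}-g_c^{1/2})^2=2g_c^{1/2}(g_c^{1/2}-m).
$$
Clearly $e\le\min(2g_c,v/g_c)$. In the other direction, Cauchy–Schwarz gives
$$
v^2\le2e\,E\{(Y-g_c)^2(Y+g_c)\}\le2ev\,(\|w\|_\infty t+2g_c).
$$
So, on $E_n$, the function $g^{1/2}(g_c^{1/2}-m)$ lies between two positive multiples of $\min(g,t)$. Define $q_n$ to be this function on $E_n$, and $\min(g,t)$ elsewhere. Since $0\le m\le g_c^{1/2}$, (3.5) now gives (3.4).

For a family with score $a$, Theorem 3 says that efficiency is equivalent to
$$
\int ag^{1/2}(m-g^{1/2})=o(n^{-1/2}).\tag{3.6}
$$
By (3.4), condition (3.3) is sufficient.

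For necessity, note that every nonzero $a$ with $|a|\le C\ell$ and $\int ag=0$ is the score of a smooth family. Indeed, take $s_\theta$ proportional to $g^{1/2}\{1+\tanh(\theta a/2)\}$, for $\theta$ in a short closed interval about $0$. Condition (S2) holds because $\int\ell^4g<\infty$.

Put $\lambda_n=\int g^{1/2}(m-g^{1/2})$. Applying (3.6) to $a-\int ag$ gives, for every $a$ with $|a|\le\ell$,
$$
\tfrac12c^2\int aLg-\int aq_n-\lambda_n\int ag=o(c^2+n^{-1/2}).\tag{3.7}
$$
Let $\varepsilon_n=c^2+t+|\lambda_n|$. Suppose that $n^{1/2}\varepsilon_n$ is bounded away from $0$ along a subsequence. Along a further subsequence, $(c^2,t,\lambda_n)/\varepsilon_n\to(\alpha_1,\alpha_2,\alpha_3)\ne0$.

For a bounded Borel set $E$, $t^{-1}\int_E\min(g,t)$ tends to the Lebesgue measure $|E|$. Taking $a=1_E$ in (3.7) therefore yields
$$
C^{-1}\alpha_2|E|\le\int_E(\tfrac12\alpha_1Lg-\alpha_3g)\le C\alpha_2|E|.
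$$
The integrand is integrable over $R^d$. Hence $\alpha_2=0$, and then $\frac12\alpha_1Lg=\alpha_3g$. But $\int Lg=0$, and the Fourier transform shows that $Lg\ne0$. So $\alpha_3=\alpha_1=0$, a contradiction.

Thus $\varepsilon_n=o(n^{-1/2})$, which gives the first part of (3.3). Taking $a=\ell$ in (3.7) gives the second.

It remains to decide when (3.3) can hold. Note that $\Lambda(t)/t$ is bounded away from $0$ for $t\le1$. If $d\ge2$, then $nc^4\to0$ forces $n^{1/2}t\to\infty$, so (3.3) fails. If $d=1$, it forces $t\ge n^{-3/4}$ eventually. Since $\Lambda$ is increasing, (3.3) then implies $\Lambda(t)=o(t^{2/3})$. Conversely, under that condition $c_n=\eta_nn^{-1/4}$ satisfies (3.3) when $\eta_n\to0$ slowly enough. ∎

For bounded scores on the line, the tail condition holds whenever $g$ has finite variance. This follows from $\Lambda(t)\le2Rt+\int_{|x|>R}g$, with $R$ a small multiple of $t^{-1/3}$.

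One might hope that a better density estimate would remove the bias in all models. The next result shows that none does. It is a slow-rate theorem in the spirit of Ritov and Bickel (1990). The model in it has a bounded score and a Bernoulli sufficient statistic, but its densities may be rough.

**THEOREM 5.** *Let $\hat g_n$ be any sequence of density estimates on $[0,2]$, not necessarily of the form* (2.1), *and let $\varepsilon_n\downarrow0$. Then there is a density $u$ on $[0,1]$ with the following property. In the family*
$$
f_\theta=\theta u+(1-\theta)1_{(1,2]},\qquad0\le\theta\le1,
$$
*the smallest minimum Hellinger distance estimate fails to satisfy $\hat\theta_n-\frac12=O_p(\varepsilon_n)$ under $f_{1/2}$.*

PROOF. Put $a_n(u)=\int_0^1(\hat g_nu)^{1/2}$ and $b_n=\int_1^2\hat g_n^{1/2}$. Then $\hat\theta_n=a_n^2/(a_n^2+b_n^2)$. Write $P_u$ for sampling from $f_{1/2}$, and let $\delta_n=\varepsilon_n^{1/2}$. Let $\mathcal U_N$ be the set of $u$ such that
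$$
P_u\{b_n>0,\ |a_n(u)-b_n|\le\delta_nb_n\}\ge\tfrac34\qquad\text{for all }n\ge N.\tag{3.8}
$$
These sets are closed in $L_1$, by Fatou's lemma. If the theorem fails, they cover the space of densities on $[0,1]$. By Baire's theorem, some $\mathcal U_N$ then contains a closed ball in that space, with center $u_0$ and radius $r\in(0,1)$.

Fix $n\ge N$. Cut $[0,1]$ into $K$ pairs of intervals, all of equal $u_0$-mass. Given independent fair signs $\xi_1,\dots,\xi_K$, multiply $u_0$ by $1+r\xi_j$ and $1-r\xi_j$ on the two members of the $j$th pair. The resulting density $u_\xi$ lies in $\mathcal U_N$. Draw the sample from $P_{u_\xi}$.

On the event that no pair contains two observations, the marginal law of the sample agrees with $P_{u_0}$. This event has probability tending to $1$ as $K\to\infty$. Moreover,
$$
a_n(u_\xi)=\kappa a_n(u_0)+\sum_j\xi_jd_j,\qquad\kappa=\tfrac12\{(1+r)^{1/2}+(1-r)^{1/2}\}<1.
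$$
Here the $d_j$ depend only on the sample, and $\sum d_j^2\le1/K$ by Cauchy–Schwarz. Given the sample, the signs of the unoccupied pairs are still independent and fair. So the last sum has second moment at most $(n+1)/K$.

Average (3.8) over $\xi$ and let $K\to\infty$. We obtain
$$
P_{u_0}\{b_n>0,\ |\kappa a_n(u_0)-b_n|\le\delta_nb_n\}\ge\tfrac34.
$$
This event must meet the event in (3.8) for $u_0$. Hence $1-\delta_n\le\kappa(1+\delta_n)$, which is false for large $n$. ∎

Beran multiplied the bandwidth by a root-$n$ consistent scale estimate. The following lemma shows that Theorems 3 and 4 cover his estimator as he defined it. His kernels satisfy its hypothesis, because a nonnegative function with bounded second derivative has a Lipschitz square root.

**LEMMA 2.** *Suppose that $w^{1/2}$ is Lipschitz with compact support, $c_n\to0$, $nc_n^d\to\infty$ and $h(G_n,g)\to0$. Suppose also that $\hat\tau_n=\tau+O_p(n^{-1/2})$ under $G_n$, with $\tau>0$. Then the root estimates with bandwidths $c_n\hat\tau_n$ and $c_n\tau$ differ by $o_p(n^{-1/2})$ in $L_2$.*

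PROOF. Write $\hat g_c[k]$ for the estimate with bandwidth $c$ and signed kernel $k$. Then $c\,\partial_c\hat g_c[w]=\hat g_c[\lambda w]$, where $\lambda=-d-x\cdot\nabla w/w$. We have $\int\lambda w=0$ and $\int\lambda^2w<\infty$.

Given $\varepsilon>0$, split $\lambda=\lambda_1+\lambda_2$, with $\lambda_1$ bounded, $\int\lambda_1w=0$ and $\int\lambda_2^2w\le\varepsilon$. By Cauchy–Schwarz,
$$
\big\|c\,\partial_c\hat g_c[w]^{1/2}\big\|^2=\int\frac{\hat g_c[\lambda w]^2}{4\hat g_c[w]}\le\|\lambda_1\|_\infty\int\big|\hat g_c[\lambda_1w]\big|+\varepsilon.
$$
Apply Devroye's theorem to the positive and negative parts of $\lambda_1w$, and couple $G_n$ to $g$ as before. This shows that the last integral has expectation tending to $0$, uniformly for $c/c_n\in[\tau/2,2\tau]$. Now integrate the norm of the derivative over $|c/c_n-\tau|\le Mn^{-1/2}$, for arbitrary fixed $M$. ∎

## 4. Centered estimates

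Let $\mathcal F$ be any set of densities. A *centered minimum Hellinger distance estimate* is a measurable choice of $\tilde f_n\in\mathcal F$ such that
$$
\|\hat s_n-m_n(\tilde f_n)\|^2\le\inf_{f\in\mathcal F}\|\hat s_n-m_n(f)\|^2+n^{-2}.\tag{4.1}
$$
Basu and Lindsay compare $\hat s_n$ with $(E_f\hat g_n)^{1/2}$. That removes the first term of (3.4) but leaves $q_n$. Definition (4.1) removes both. The function $m_n(f)$ can be approximated by simulating from $f$, without evaluating a likelihood.

Fix $f_0\in\mathcal F$ and put $s_0=f_0^{1/2}$. The local shape of the model is described by the sets
$$
S_r=\{(f^{1/2}-s_0)/r:\ f\in\mathcal F,\ h(f,f_0)\le r\}.
$$
We need the following identifiability condition.

(I) If $f_n\in\mathcal F$ and $m_n(f_n)\to s_0$ along a subsequence, then $h(f_n,f_0)\to0$ along it.

For consistent estimates, (I) holds whenever $\mathcal F$ is totally bounded for $h$. Indeed, $m_n(f)\to f^{1/2}$ for each $f$, and Theorem 1(iii) makes the convergence uniform.

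For consistent kernel estimates, (I) also holds if weak convergence to $f_0$ within $\mathcal F$ implies Hellinger convergence, as in location-scale families. To see this, note that $m_n(f_n)\le(K_nf_n)^{1/2}$. So $m_n(f_n)\to s_0$ forces $K_nf_n\to f_0$ in $L_1$, and hence $f_n\to f_0$ weakly.

**THEOREM 6.** *Suppose*

(i) *$\hat g_n$ is consistent and* (I) *holds;*

(ii) *there is a closed cone $\mathcal C\subset H_{f_0}$ such that $\mathcal C_1=\mathcal C\cap B(0,1)$ is compact and $S_r\to\mathcal C_1$ in Hausdorff distance as $r\to0$;*

(iii) $\lim_{\eta\to0}\limsup_{r\to0}\sup_u\gamma(S_r\cap B(u,\eta))=0$.

*Let $\delta_n=n^{-1/2}+h(G_n,f_0)\to0$. Then $h(\tilde f_n,f_0)=O_p(\delta_n)$ under $G_n$. Under $f_0$,*
$$
n^{1/2}(\tilde f_n^{1/2}-s_0)\Rightarrow\operatorname*{arg\,min}_{u\in\mathcal C}\{\|u\|^2-W(u)\}\quad\text{in }L_2,\tag{4.2}
$$
*and*
$$
4n\{\|\hat s_n-m_n(f_0)\|^2-\|\hat s_n-m_n(\tilde f_n)\|^2\}\Rightarrow\Big\{\sup_{u\in\mathcal C_1}W(u)\Big\}^2.\tag{4.3}
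$$

The limit in (4.2) is the least squares estimate over the tangent cone in white noise of level $\frac12$. The cone need not be convex or finite dimensional. By Dudley's entropy bound, (iii) holds if the $L_2$ covering numbers of $S_r$ have a polynomial bound that does not depend on $r$.

PROOF. *Step 1: covering.* Given $\varepsilon>0$, choose $\eta$ so that $\gamma(S_r\cap B(u,\eta))\le\varepsilon$ for all $u$ and all small $r$. By (ii), each finite subset of $\mathcal C_1\cap B(u,\eta/2)$ is a limit of subsets of $S_r\cap B(u,\eta)$. So $\mathcal C_1\cap B(u,\eta/2)$ also has width at most $\varepsilon$. By compactness, for small $r$,
$$
S_r\cup\mathcal C_1\text{ is a union of }N(\varepsilon)\text{ sets of width at most }\varepsilon,\tag{4.4}
$$
where $N(\varepsilon)$ does not depend on $r$. In particular, $\gamma(S_r)$ stays bounded as $r\to0$.

The differences of elements of $S_r\cup\mathcal C_1$ form a union of $N(\varepsilon)^2$ sets of width at most $2\varepsilon$. Hence (2.4) gives
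$$
\lim_{\zeta\to0}\limsup_{r\to0}\sup_{n,G}E_G\sup\{|\langle u-v,Z_n\rangle|:\ u,v\in S_r\cup\mathcal C_1,\ \|u-v\|\le\zeta\}=0.\tag{4.5}
$$
The same argument for $W$ shows that $\mathcal C_1$ is pregaussian.

*Step 2: the centering map.* For $u=(f^{1/2}-s_0)/r\in S_r$, put
$$
e_{n,r}(u)=\{m_n(f)-m_n(f_0)\}/r-u.
$$
This map is 4-Lipschitz, by Theorem 1(iii). If $r_j\to0$ and $u_j\in S_{r_j}$, then $u_j$ has a subsequence converging to a point of $\mathcal C_1$. Lemma 1 therefore gives
$$
\|e_{n,r}(S_r)\|\to0\qquad\text{as }n\to\infty,\ r\to0.\tag{4.6}
$$
By (4.4) and (D), $e_{n,r}(S_r)$ is a union of $N(\varepsilon)$ sets of width at most $4\varepsilon$. Since $\varepsilon$ is arbitrary, (2.4) and (4.6) give
$$
\sup_GE_G\sup_{u\in S_r}|\langle e_{n,r}(u),Z_n\rangle|\to0\qquad\text{as }n\to\infty,\ r\to0.\tag{4.7}
$$

*Step 3: the rate.* Under $G_n$, $\hat s_n\to s_0$ in probability, and also $m_n(f_0)\to s_0$. By (4.1) and (I), $h(\tilde f_n,f_0)\to0$ in probability.

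By (4.6), there is an $r_0>0$ such that, for large $n$,
$$
\|m_n(f)-m_n(f_0)\|\ge\tfrac12h(f,f_0)\qquad\text{whenever }f\in\mathcal F,\ h(f,f_0)\le r_0.
$$
We may also assume that $\Gamma=\sup_{r\le r_0}\gamma(S_r)$ is finite. Let $V$ be the image under $m_n$ of this neighborhood, and let $v_0=m_n(f_0)$. By (D), $\gamma(V\cap B(v_0,r))\le6\Gamma r$ for all $r$. Since $\|m_n(G_n)-v_0\|\le3\delta_n$, Corollary 1 gives $h(\tilde f_n,f_0)=O_p(\delta_n)$.

*Step 4: the criterion.* Put
$$
Y_n=\hat s_n-m_n(f_0)=n^{-1/2}Z_n+\{m_n(G_n)-m_n(f_0)\}.
$$
Expand the square and use (4.6) and (4.7) with $r=M\delta_n$, for fixed $M$. Uniformly over $h(f,f_0)\le M\delta_n$, we obtain
$$
\|\hat s_n-m_n(f)\|^2-\|Y_n\|^2=\|f^{1/2}-s_0\|^2-2\langle f^{1/2}-s_0,Y_n\rangle+o_p(\delta_n^2).\tag{4.8}
$$

Now take $G_n=f_0$ and $u=n^{1/2}(f^{1/2}-s_0)$. Then $n$ times (4.8) equals $\|u\|^2-2\langle u,Z_n\rangle+o_p(1)$. By (ii) and (4.5), each such $u$ may be replaced by a nearest point of $M\mathcal C_1$, and conversely, at a uniform cost of $o_p(1)$.

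The elements of $\mathcal C$ are orthogonal to $s_0$. So, by Theorem 2(iii), the criterion converges weakly on the compact set $M\mathcal C_1$ to $\|u\|^2-W(u)$. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments have nonzero variance, almost surely has at most one minimizer (Kim and Pollard (1990), Lemma 2.6). Hence the minimum and any near-minimizers on $M\mathcal C_1$ converge in law to those of the limit.

Step 3 allows us to let $M\to\infty$, which proves (4.2). Minimizing along rays shows that the minimum over $\mathcal C$ is $-\frac14\{\sup_{\mathcal C_1}W\}^2$. This proves (4.3). ∎

**COROLLARY 2.** *Suppose that $\hat g_n$ is consistent, that $\mathcal F=\{f_\theta\}$ satisfies* (I) *at $f_0=f_{\theta_0}$, and that $s_\theta\to s_{\theta_0}$ implies $\theta\to\theta_0$. Suppose also that $\theta\mapsto s_\theta\in L_2$ is Lipschitz near the interior point $\theta_0$ and differentiable at $\theta_0$, with nonsingular information $J=4\int\dot s_{\theta_0}\dot s_{\theta_0}^T$. Put $\rho=4J^{-1}\dot s_{\theta_0}$ and $\tilde f_n=f_{\tilde\theta_n}$. Then, under any $G_n$ with $h(G_n,f_0)\to0$,*
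$$
\tilde\theta_n-\theta_0=\langle\rho,\hat s_n-m_n(f_0)\rangle+o_p(\delta_n).\tag{4.9}
$$
*Under $f_0$, the estimator $\tilde\theta_n$ is asymptotically linear with the efficient influence function, and $n^{1/2}(\tilde\theta_n-\theta_0)\Rightarrow N(0,J^{-1})$.*

PROOF. Near $f_0$, $h(f_\theta,f_0)$ is comparable to $|\theta-\theta_0|$. Condition (ii) of Theorem 6 holds with $\mathcal C$ the span of $\dot s_{\theta_0}$, which lies in $H_{f_0}$ because $s_\theta\ge0$. The sets $S_r$ are uniformly Lipschitz images of subsets of a fixed ball in $R^p$, so (iii) holds.

Put $\theta=\theta_0+\delta_nt$ in (4.8) and use (4.5). After division by $\delta_n^2$, the criterion becomes
$$
\tfrac14t^TJt-2t^T\langle\dot s_{\theta_0},Y_n\rangle/\delta_n+o_p(1),
$$
uniformly for bounded $t$. The quadratic is minimized at $\langle\rho,Y_n\rangle/\delta_n$. Both this point and $(\tilde\theta_n-\theta_0)/\delta_n$ are $O_p(1)$, so they differ by $o_p(1)$. This is (4.9).

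The last assertion follows from Theorem 2(i), since $\psi_\rho$ is $J^{-1}$ times the score. ∎

The sample space need not be Euclidean. Take nested finite partitions that generate the Borel sets, the $n$th having $o(n)$ cells. For any finite $\mu$ that charges all cells, the histogram is consistent. This follows from martingale convergence and the bound $E\int|\hat g_n-E\hat g_n|\le(\text{number of cells}/n)^{1/2}$. In terms of the cell counts $N_j$, the criterion (4.1) is
$$
n^{-1}\sum_j\big(N_j^{1/2}-E_fN_j^{1/2}\big)^2,
$$
which does not involve $\mu$.

## 5. Robustness properties

Corollary 1 gives a finite sample bound for Beran's original estimator $\hat f_n$ in an arbitrary model. Take $V=\{f^{1/2}:f\in\mathcal F\}$ and $v_0=s_0$, and let $D$ be as in that corollary. Then for every $G$, with probability at least $1-e^{-x}$,
$$
h(\hat f_n,f_0)\le4\|m_n(f_0)-s_0\|+12\,h(G,f_0)+C\{(D+x)/n\}^{1/2}.\tag{5.1}
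$$
Only the bias of the root estimate appears here; its integrated variance does not.

Theorem 3(i) supplies the uniformity that Beran asked for, on neighborhoods that shrink at any rate, provided that the normal approximation is centered at $T(m_n(G))$. For the centered estimator we can also find the sharp constant in the bias.

**THEOREM 7.** *Under the assumptions of Corollary 2, let $G_n$ be any distributions with $r_n=h(G_n,f_{\theta_0})\to0$. Then*
$$
\tilde\theta_n-\theta_0=n^{-1/2}\xi_n+b_n+o_p(n^{-1/2}+r_n),
$$
*where $\xi_n\Rightarrow N(0,J^{-1})$ and $b_n$ is not random. For each $v\in R^p$,*
$$
|v^Tb_n|\le\{2+o(1)\}(v^TJ^{-1}v)^{1/2}\,r_n.\tag{5.2}
$$

PROOF. In (4.9), take $\xi_n=\langle\rho,Z_n\rangle$ and $b_n=\langle\rho,m_n(G_n)-m_n(f_0)\rangle$. Theorem 2(ii) gives the limit law of $\xi_n$.

Apply (2.3), with $\sigma=v^T\rho$, to the arc from $f_0$ to $G_n$. Its length is $\{1+o(1)\}r_n$, and all its points are within $r_n$ of $f_0$. Theorem 2(ii) holds for every sequence of such points. So the variance in (2.3) tends to $v^TJ^{-1}v$, uniformly along the arc. ∎

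The constant in (5.2) is the minimax value in Beran's Theorem 6, which concerns functionals evaluated at a known density. It cannot be lowered throughout the model. Indeed, $f_{\theta_0}$ lies within Hellinger distance $r$ of two members of the family whose values of $v^T\theta$ differ by $\{4-o(1)\}(v^TJ^{-1}v)^{1/2}r$. Theorem 7 attains this constant from data, and $G_n$ need not have a density or be contiguous to the model.

Centering does not alter the limiting response to a fixed contamination. If $\mathcal F$ is totally bounded, then $m_n(f)\to f^{1/2}$ uniformly on $\mathcal F$. So $\tilde\theta_n\to T(g^{1/2})$ in probability under every density $g$ satisfying (S1). The bounded $\alpha$-influence curves of Beran's Theorem 7 therefore describe both estimators.

## 6. Goodness-of-fit

Beran suggested inspecting the residuals of the root density. Once centered, they behave like the residuals of a Gaussian linear model.

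**THEOREM 8.** *Under the assumptions of Corollary 2, let $S\subset H_{f_0}$ be pregaussian. Let $\Pi$ be the orthogonal projection onto the span of $s_0$ and $\dot s_{\theta_0}$. Then, under $f_0$,*
$$
2n^{1/2}\langle\sigma,\hat s_n-m_n(\tilde f_n)\rangle\Rightarrow W(\sigma-\Pi\sigma)\qquad\text{in }\ell^\infty(S).
$$

PROOF. By (4.6) and (4.9),
$$
n^{1/2}\{m_n(\tilde f_n)-m_n(f_0)\}=\dot s_{\theta_0}^T\langle\rho,Z_n\rangle+o_p(1)
$$
in $L_2$. Subtract this from $Z_n$, and apply Theorem 2(iii) to $S$ enlarged by the components of $\rho$. ∎

To test $f_0$ within a larger model, one can use (4.3). Its limit is the one known for the likelihood ratio statistic (Chernoff (1954); Liu and Shao (2003)). In singular models, the likelihood theory assumes that the generalized scores form a Donsker class. Theorem 6 needs only their Hilbert space geometry. The last example below shows that this difference matters.

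## 7. Three examples

In the first two examples we use a consistent kernel estimate satisfying Beran's conditions on $w$. We assume $nc_n^4\to0$, as he did, and write $t=1/(nc_n)$. By Lemma 2, the bandwidth may include his scale estimate.

**The normal location-scale family.** Take $\ell=1+x^2$. Then $\Lambda(t)$ is of exact order $t(\log 1/t)^{3/2}$. The scale score $x^2-1$ exceeds $\ell/2$ outside a compact set, and that set contributes only $O(t)$ to its integral against $q_n$. By (3.4) and (3.6), $\hat\theta_n$ is efficient if and only if
$$
n^{1/2}c_n/(\log n)^{3/2}\to\infty.
$$
Thus Beran's condition $n^{1/2}c_n\to\infty$ falls slightly short in his own example.

**Student's location-scale family with $\nu$ degrees of freedom.** The scores are bounded, so we take $\ell=1$. Then $\Lambda(t)$ is of exact order $t^{\nu/(\nu+1)}$. The scale score $\nu(x^2-1)/(\nu+x^2)$ tends to $\nu$ at infinity. By (3.4), the scale component of $\beta_n$ is, up to $o(1)$, negative and of exact order
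$$
n^{1/2}(nc_n)^{-\nu/(\nu+1)}.
$$
Some bandwidth in the stated range is therefore efficient if and only if $\nu>2$. For $\nu\le2$, none is root-$n$ consistent. In the Cauchy case, (3.2) shows that the error in scale is of order $(nc_n)^{-1/2}$, which is of larger order than $n^{-3/8}$.

By Corollary 2, the centered estimator is efficient for every $\nu>0$, for the normal family, and for their multivariate versions. It requires only $c_n\to0$ and $nc_n^d\to\infty$.

**A mixture with unbounded likelihood.** On the circle $R/Z$, let $f_0=1$. Let $q$ be the density proportional to $|x|^{-1/5}$ for $|x|\le\frac12$, and put $a_\tau=q(\cdot-\tau)-1$. Consider
$$
\mathcal F=\{1+\varepsilon a_\tau:\ 0\le\varepsilon\le\tfrac12,\ \tau\in R/Z\}.
$$
The likelihood is unbounded for every sample, and so is the empirical process indexed by $\{a_\tau\}$.

However, $\|a_\tau-a_{\tau'}\|\le C|\tau-\tau'|^{3/10}$. So bounded parts of the cone $\mathcal C=\{\lambda a_\tau:\lambda\ge0,\ \tau\in R/Z\}$ have polynomial covering numbers. By dominated convergence, $\{(1+\varepsilon a_\tau)^{1/2}-1\}/\varepsilon\to a_\tau/2$ in $L_2$, uniformly in $\tau$. This gives condition (ii) of Theorem 6. The square root is Lipschitz on $[\frac12,\infty)$, which gives (iii). Finally, $\mathcal F$ is compact, which gives (I).

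Hence, for any consistent estimate (2.1), the statistic (4.3) converges in law under $f_0$ to the finite random variable $\sup_\tau\{W(a_\tau)_+\}^2/\|a_0\|^2$.
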